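# The Mahler Prior: Gumbel-Softmax Variational Inference with an Exact Analytic Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed categorical analytic bound (ReCAB) of Oh, Um and Kang is a closed-form upper bound on the Kullback-Leibler divergence (KLD) between two Gumbel-softmax distributions. We ask which generative model a variational autoencoder fits when it is trained with this bound. We show that ReCAB is, up to an additive constant, the exact KLD to a different prior if and only if the prior temperature is at most the posterior temperature. This prior is unique and log-concave in log-ratio coordinates. It is obtained by replacing the sum in the Gumbel-softmax density with an averaged Mahler measure. With $n$ categories, its total variation distance from the intended prior is asymptotic to $\kappa/\sqrt{2\pi n}$ for an explicit $\kappa\le 1/2$, although the bound itself can be loose by order $n$. We also prove that, at every temperature ratio, training with ReCAB leaves a misfit within a constant factor and an additive $O(1/n)$ of the smallest misfit attainable with the exact KLD.

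## 1 Introduction

Categorical latent variables are commonly trained through the Gumbel-softmax, or Concrete, relaxation [2, 3]. The variational objective then contains the KLD between two relaxed distributions, which is awkward to evaluate. It has been estimated by sampling [3], replaced by the categorical KLD [2], and bounded by a KLD between perturbed logits [4, 5]. One can also avoid it by changing the relaxation [6]. Its local behavior is known through the Fisher information [7].

Oh, Um and Kang [1] applied Jensen's inequality to the one intractable term and obtained the closed-form bound ReCAB. Their guarantee is that the bound exceeds the KLD by at most a quantity linear in the number $n$ of categories. This order is attained, and the excess depends on the encoder output. The bound therefore changes the optimal encoder and decoder, and the guarantee does not say what they are optimal for.

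In this work, we ask whether ReCAB is the exact KLD to some other prior. The idea of looking for the implicit prior of a modified objective comes from work on the $\beta$-VAE [8, 9]. There the prior is raised to a power, and an entropy term is left over. For a Jensen bound, finding the prior is a deconvolution problem, which need not have a solution.

We solve this problem for every $n$ and every pair of temperatures. When the prior temperature is at most the posterior temperature, there is exactly one solution, which we call the *Mahler prior* (Theorem 1). Otherwise there is none, and every log-concave prior leaves an error of order $n$ (Theorem 2). We then find the sharp asymptotic distance between the Mahler prior and the intended one (Theorem 3). Finally, we replace the additive order-$n$ guarantee for training with a dimension-free one (Theorem 4). To our knowledge, none of these statements was known.

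Section 2 recalls ReCAB and the Mahler measure. Section 3 constructs the prior and identifies the generative model. Section 4 gives examples and quantitative results, and Section 5 concludes. The remaining proofs are in the supplementary material.

## 2 Preliminaries

### 2.1 Relaxed categorical distributions

Let $n\ge2$. Let $g_1,\dots,g_n$ be independent standard Gumbel variables, so that the $h_k=e^{-g_k}$ are independent standard exponential variables. For $\alpha\in(0,\infty)^n$ and $\lambda>0$, the vector $z=\operatorname{softmax}((\log\alpha+g)/\lambda)$ has the density [2, 3]

$$q_\alpha(z)=\Gamma(n)\lambda^{n-1}\frac{\prod_k\alpha_kz_k^{-\lambda-1}}{\big(\sum_k\alpha_kz_k^{-\lambda}\big)^n}\tag{1}$$

on the open simplex. This is the posterior. The prior $p$ has the same form, with parameters $a$ and $l$. As in [1], the temperatures $\lambda$ and $l$ are fixed. We write

$$r=\frac l\lambda,\qquad w_k=a_k\alpha_k^{-r},\qquad u_k(z)=\frac{a_kz_k^{-l}}{\sum_ia_iz_i^{-l}} .$$

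Under $q_\alpha$, the vector $u$ is the normalization of $wh^r=(w_kh_k^r)_k$. Under $p$, it is uniform on the simplex. We call a distribution *log-concave* if it has a log-concave density in the coordinates $y_k=\log(z_k/z_n)$, $k<n$. The prior $p$ is log-concave.

### 2.2 The analytic bound

Let $\gamma$ be Euler's constant and $\psi$ the digamma function. Eq. (1) gives

$$D_{KL}(q_\alpha\|p)=-(n-1)\log r-(1-r)n\gamma-n\psi(n)-\sum_k\log w_k+n\,\mathbb E\log\sum_kw_kh_k^r .$$

The bound $D_{ReCAB}(\alpha)$ of [1] moves the last expectation inside the logarithm. Thus

$$D_{ReCAB}(\alpha)-D_{KL}(q_\alpha\|p)=n\Big[\log\Big(\Gamma(1+r)\sum_kw_k\Big)-\mathbb E\log\sum_kw_kh_k^r\Big].\tag{2}$$

By concavity of the logarithm, this gap lies in $[0,nb]$, where $b=\log\Gamma(1+r)+\gamma r>0$. It tends to $nb$ when one $w_k$ dominates. This is the tightness estimate of [1], with a sign in its final display corrected.

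### 2.3 The Mahler measure of a linear form

Let $\theta_1,\dots,\theta_n$ be independent uniform angles. For $v\in(0,\infty)^n$, put

$$m(v)=\mathbb E\log\Big|\sum_k\sqrt{v_k}\,e^{i\theta_k}\Big|^2 .$$

This is twice the logarithmic Mahler measure of the linear form with coefficients $\sqrt{v_k}$. Clearly $m(tv)=\log t+m(v)$.

By Jensen's formula, averaging over $\theta_k$ gives $\log\max(v_k,|\zeta|^2)$, where $\zeta$ is the sum of the other terms. Hence $m$ is nondecreasing in each coordinate, and $m(v)\ge\log\max_kv_k$. Jensen's inequality gives $m(v)\le\log\sum_kv_k$.

Finally, $m$ is convex in $\log v$. This is the convexity of the Ronkin function: the torus average of $\log|P|$, for a nonzero polynomial $P$, is convex in the logarithms of the radii [10].

## 3 The Mahler Prior

### 3.1 ReCAB as an exact divergence

#### 3.1.1 Derivation of the prior

Suppose that $r\le1$. If $r<1$, let $S$ be a positive stable variable with $\mathbb Ee^{-tS}=e^{-t^r}$, and put $M=\Gamma(1+r)S^{-r}$. If $r=1$, put $M=1$. For an independent standard exponential $h$, we have $\Pr((h/S)^r>t)=e^{-t}$. This gives the classical factorization [11]

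$$h^rM\overset d=\Gamma(1+r)\,h,\qquad \mathbb EM^s=\frac{\Gamma(1+r)^s\,\Gamma(1+s)}{\Gamma(1+rs)}\quad(s>-1).\tag{3}$$

In particular, $\mathbb EM=1$ and $\mathbb E\log M=b-\gamma$. With independent copies $M_k$ of $M$, define

$$f(v)=\gamma+\mathbb E\,m(v_1M_1,\dots,v_nM_n).$$

By Section 2.3, $f$ is nondecreasing in each coordinate and convex in $\log v$. It also satisfies

$$f(tv)=\log t+f(v),\qquad \log\max_kv_k\le f(v)\le\gamma+\log\sum_kv_k .\tag{4}$$

**Lemma 1.** *For every $w\in(0,\infty)^n$, we have $\mathbb Ef(wh^r)=\log\big(\Gamma(1+r)\sum_kw_k\big)$.*

*Proof.* By (3), the variables $\sqrt{w_kh_k^rM_k}\,e^{i\theta_k}$ are independent circular complex Gaussians with variances $\Gamma(1+r)w_k$. The squared modulus of their sum is therefore distributed as $\Gamma(1+r)(\sum_kw_k)\,h$. Take logarithms and use $\mathbb E\log h=-\gamma$. ∎

By (4), the function $F(z)=nf(u(z))$ is bounded. We define the **Mahler prior** by

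$$\tilde p(z)=e^{C-F(z)}p(z),\qquad C=-\log\mathbb E_p\,e^{-F}.\tag{5}$$

Since $u$ is uniform under $p$, the constant $C$ depends only on $n$ and $r$. By homogeneity,

$$\tilde p(z)\ \propto\ \frac{\prod_ka_kz_k^{-l-1}}{\exp\big(nf(a_1z_1^{-l},\dots,a_nz_n^{-l})\big)} .\tag{6}$$

This is Eq. (1) for the prior, with the sum in the denominator replaced by $e^f$.

**Theorem 1.** *Let $l\le\lambda$. Then $\tilde p$ is log-concave, and*

$$D_{ReCAB}(\alpha)=D_{KL}(q_\alpha\|\tilde p)+C\qquad\text{for every }\alpha\in(0,\infty)^n.\tag{7}$$

*No other probability density satisfies (7), with any constant, on a nonempty open set of $\alpha$.*

*Proof.* By homogeneity and Lemma 1,

$$\mathbb E_{q_\alpha}F=n\,\mathbb E\Big[f(wh^r)-\log\sum_kw_kh_k^r\Big]$$

equals the gap (2). By (5), $D_{KL}(q_\alpha\|\tilde p)=D_{KL}(q_\alpha\|p)+\mathbb E_{q_\alpha}F-C$. This proves (7).

Passing to the coordinates $y$ multiplies (6) by $\prod_kz_k$. The log-density becomes $\sum_k\log v_k-nf(v)$ plus a constant, where $v_k=a_ke^{-ly_k}$ and $y_n=0$. This is concave in $y$. Uniqueness is proved in Section A.1. ∎

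#### 3.1.2 Necessity of the temperature condition

As a function of one parameter $\alpha_1$, every KLD $D_{KL}(q_\alpha\|\pi)$ extends holomorphically to the plane cut along the negative axis. ReCAB has a singularity at argument $\pi/r$, which enters the cut plane exactly when $r>1$. This gives the first part of the following converse.

**Theorem 2.** *Let $l>\lambda$.*

*(a) There is no probability measure $\pi$ for which $D_{ReCAB}(\alpha)-D_{KL}(q_\alpha\|\pi)$ is a finite constant on a nonempty open set of $\alpha$.*

*(b) There is $c>0$, depending only on $r$, such that for every log-concave $\pi$ and every real $C'$,*

$$\sup_\alpha\big|D_{ReCAB}(\alpha)-D_{KL}(q_\alpha\|\pi)-C'\big|\ge cn .$$

The proofs are in Sections A.2 and A.3. The order $n$ in (b) is optimal, because $\pi=p$ has error at most $nb$.

#### 3.1.3 Comparison with known identities

At $r=1$, Lemma 1 is a mirror image of the Gumbel-max identity. For $A\in\mathbb R^n$,

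$$\mathbb E\max_k(A_k+g_k)=\log\sum_ke^{A_k}+\gamma,\qquad \mathbb E\,m(e^{A-g})=\log\sum_ke^{A_k}-\gamma .$$

The first identity and its relatives [12] use noise with the positive sign. In ReCAB the noise has the negative sign, and the Mahler measure takes the place of the maximum.

The Gaussian average behind the second identity is standard in the theory of random polynomials [13], and the factorization (3) is also known. Our contribution is to show that together they make ReCAB exact, and that they cover every case in which exactness is possible.

### 3.2 Discriminative prior and generative model

ReCAB-VAE [1] has data $x$, a label $c$, a continuous latent variable $z_c$ and a relaxed categorical latent variable $z$. Its discriminative prior has parameters $a=a(c)$. Since $C$ does not depend on $a$, Theorem 1 applies to all labels with the same constant.

Hence, for $l\le\lambda$, **the ReCAB-VAE objective plus $C$ is the exact evidence lower bound (ELBo) of the model with prior $\tilde p(z\mid c)$.** This holds for every encoder and decoder, so the two objectives have the same gradients and the same optima.

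To measure fit, let $\mathcal Q$ be the joint law of $(c,x,z_c,z)$ under the data distribution and the encoder. Let $\mathcal P$ be the joint law obtained by drawing $c$ from the data, the latent variables from their priors, and $x$ from the decoder. For $r\le1$, define $\tilde{\mathcal P}$ in the same way with $\tilde p$ in place of $p$. The *misfits* are

$$\Delta=D_{KL}(\mathcal Q\|\mathcal P),\qquad\tilde\Delta=D_{KL}(\mathcal Q\|\tilde{\mathcal P}).$$

Assume that $L^*=\mathbb E\log p_{\rm data}(x\mid c)$ is finite. The expected ELBo with the exact KLD equals $L^*-\Delta$. For $r\le1$, the expected ReCAB-VAE objective equals $L^*-C-\tilde\Delta$.

## 4 Examples and Results

### 4.1 Basic examples

**Two categories.** Let $l=\lambda$. Then $m(v)=\log\max(v_1,v_2)$. The variable $\log(u_1/u_2)$ is standard logistic under $p$, and by (6) it is standard Laplace under $\tilde p$. Binary ReCAB is therefore the KLD from a logistic posterior to a Laplace prior, plus $C=2\gamma-\log2$.

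For the discriminative prior $a=(1-\epsilon,\epsilon)$ with $\epsilon\le1/2$, a sample from $p$ rounds to the wrong class with probability $\epsilon$. Under $\tilde p$, this probability is $\epsilon/(2(1-\epsilon))$. Thus ReCAB roughly halves a small label-smoothing constant.

**Three categories.** Again let $l=\lambda$. Suppose that the $\sqrt{v_k}$ are the sides of a triangle with opposite angles $\vartheta_k$. The Cassaigne–Maillot formula [14] states that

$$m(v)=\frac1\pi\sum_{k=1}^3\Big(\vartheta_k\log v_k-2\int_0^{\vartheta_k}\log(2\sin t)\,dt\Big).$$

If there is no such triangle, then $m(v)=\log\max_kv_k$. Together with (6), this gives the prior explicitly. For general $n$ and $r\le1$, Eq. (s.1) expresses $f$ as a one-dimensional integral.

### 4.2 Distance from the intended prior

The gap (2) can grow linearly in $n$. Nevertheless, the two priors merge as $n$ grows. Put

$$\kappa=1-\frac{\Gamma(1+r)^2}{\Gamma(1+2r)},$$

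which lies in $(0,1/2]$ for $0<r\le1$ and equals $1/2$ at equal temperatures.

**Theorem 3.** *Fix $r\le1$. The following quantities depend only on $n$ and $r$, and as $n\to\infty$,*

$$C\to\kappa,\qquad D_{KL}(p\|\tilde p)\sim\frac{\kappa^2}{2n},\qquad d_{TV}(p,\tilde p)\sim\frac{\kappa}{\sqrt{2\pi n}} .$$

In particular, these rates hold for the discriminative prior however small its smoothing constant is.

### 4.3 Training with ReCAB

Consider two encoder–decoder pairs with the same priors and temperatures. Suppose that the first has expected ReCAB-VAE objective at least that of the second, whose misfit we denote by $\Delta^\circ$. The estimate of [1] gives $\Delta\le\Delta^\circ+nb$. The next theorem replaces the additive order $n$ with order $1/n$, at the price of a constant factor.

**Theorem 4.** *For every $r>0$ there is $K=K(r)$ such that the following hold for all $n$, prior parameters, data distributions, encoders and decoders.*

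*(a) If $r\le1$, then $\tilde\Delta\le K(\Delta+1/n)$ and $\Delta\le K(\tilde\Delta+1/n)$.*

*(b) If $r>1$, then $\Delta\ge n/K$.*

*(c) For two pairs as above, $\Delta\le K(\Delta^\circ+1/n)$.*

Suppose that the model class contains a pair with $\Delta^\circ=0$. By (c) and Pinsker's inequality, every maximizer of the expected ReCAB-VAE objective generates the data distribution to within total variation $O(n^{-1/2})$. This holds when its decoder is fed with ordinary Gumbel-softmax samples.

Part (b) shows that little is lost in the regime where no implicit prior exists. There, even training with the exact KLD leaves a misfit of order $n$.

The term $1/n$ in the first inequality of (a) cannot be improved. Take $x=(M_1,\dots,M_n)$, an encoder with $w=x$, and the conditional law of $x$ given $z$ as decoder. By (3), $u$ is uniform under $\mathcal Q$. Hence $\Delta=0$, while $\tilde\Delta=D_{KL}(p\|\tilde p)\sim\kappa^2/(2n)$.

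## 5 Conclusion

We have shown that ReCAB is an exact KLD, up to a constant, precisely when the prior temperature does not exceed the posterior temperature. In that range, ReCAB-VAE is an ordinary variational autoencoder whose prior is given by a Mahler measure. This prior lies at total variation distance of order $n^{-1/2}$ from the intended one. At all temperatures, the bound costs at most a constant factor and an additive $O(1/n)$ in misfit. The results concern fixed temperatures and population objectives. We have not optimized the constant in Theorem 4, and we report no experiments.

---

# Supplementary Material

## A Uniqueness and Nonexistence

### A.1 Uniqueness in Theorem 1

Suppose that a density $\pi$ satisfies (7) with constant $C'$ on a nonempty open set. There, both $\log(q_\alpha/\pi)$ and $\log(q_\alpha/\tilde p)$ are $q_\alpha$-integrable. Hence $\chi=\log(\tilde p/\pi)-C+C'$ is integrable and has mean zero under $q_\alpha$.

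Under $q_\alpha$ we have $z_k\propto\xi_k^{-1/\lambda}$, where the $\xi_k=h_k/\alpha_k$ are independent exponential variables with rates $\alpha_k$. Therefore

$$\int_{(0,\infty)^n}\chi(z(\xi))\,e^{-\alpha\cdot\xi}\,d\xi=0$$

on an open set of $\alpha$. By uniqueness of Laplace transforms, $\chi=0$ almost everywhere. Both densities integrate to one, so $\pi=\tilde p$ and $C'=C$. ∎

### A.2 Proof of Theorem 2(a)

Suppose that such a $\pi$ exists. Let $q_{\mathbf 1}$ be the posterior with $\alpha=(1,\dots,1)$, and put $Y_k=z_k^{-\lambda}/\sum_iz_i^{-\lambda}$. By (1),

$$\frac{q_\alpha}{q_{\mathbf 1}}=\frac{\prod_k\alpha_k}{(\alpha\cdot Y)^n},$$

which is bounded above and away from zero. Since $D_{KL}(q_\alpha\|\pi)$ is finite for some $\alpha$, the function $\ell=\log(dq_{\mathbf 1}/d\pi)$ is $q_{\mathbf 1}$-integrable. For all $\alpha$,

$$D_{KL}(q_\alpha\|\pi)=\mathbb E_{q_{\mathbf 1}}\Big[\frac{\prod_k\alpha_k}{(\alpha\cdot Y)^n}\Big(\sum_k\log\alpha_k-n\log(\alpha\cdot Y)+\ell\Big)\Big].$$

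Fix $\alpha_2,\dots,\alpha_n>0$ so that the identity holds for $\alpha_1$ in an interval. Now let $\alpha_1$ range over a compact subset of $\Omega=\mathbb C\setminus(-\infty,0]$. The number $\alpha\cdot Y$ is a convex combination of $\alpha_1$ and fixed positive numbers, so it stays in a compact subset of $\Omega$. By dominated convergence, the right side is holomorphic in $\alpha_1\in\Omega$.

On the other hand, with $B=\sum_{k\ge2}w_k$,

$$\alpha_1\frac{\partial D_{ReCAB}}{\partial\alpha_1}=r-\frac{nr\,a_1}{a_1+B\alpha_1^r}.$$

This function is meromorphic on $\Omega$. Since $r>1$, it has a pole in $\Omega$ at $(a_1/B)^{1/r}e^{i\pi/r}$. It therefore cannot agree on an interval with a function holomorphic on $\Omega$. This is a contradiction. ∎

### A.3 Proof of Theorem 2(b)

Let the supremum be $\delta n<\infty$. Write the density of $\pi$ in the coordinates $y$ as $e^{-V}$, with $V$ convex. In these coordinates the $q_\alpha$ are translates of one distribution, so their entropy is constant.

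Fix $\alpha_2,\dots,\alpha_n$, and put $t=\log(B/w_1)=r\log\alpha_1+\text{const}$. Then $y$ depends on $t$ and $g_1$ only through $t+rg_1$, and does so affinely. Averaging $V$ over $g_2,\dots,g_n$ gives

$$\Phi(t):=\tfrac1nD_{KL}(q_\alpha\|\pi)=\mathbb E\,W(t+rg_1)$$

for a convex function $W$. Since $\Phi$ is finite, so is $W$. Meanwhile, $D_{ReCAB}/n$ equals $s(t)=\log(1+e^t)$ plus an affine function of $t$.

Write $\nabla^2\Phi(t)=\Phi(t+1)-2\Phi(t)+\Phi(t-1)$. Then $|\nabla^2\Phi-\nabla^2s|\le4\delta$ and $\nabla^2W\ge0$. The density $\omega(t)=r^{-1}\exp(-t/r-e^{-t/r})$ of $rg_1$ satisfies $\omega(t+T)\ge e^{-T/r}\omega(t)$ for $T\ge0$. Hence

$$\nabla^2\Phi(-T)\ge e^{-T/r}\,\nabla^2\Phi(0).$$

We have $\nabla^2s(0)=2\log\cosh\frac12>\frac15$. Since $s''(t)\le e^t$, we also have $\nabla^2s(-T)\le2e^{-T}$. It follows that

$$8\delta\ge\tfrac15e^{-T/r}-2e^{-T}.$$

As $r>1$, the right side is positive for some $T$ that depends only on $r$. ∎

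## B Estimates for the Mahler Prior

In this section $r\le1$. The letter $K$ and all implied constants depend only on $r$, and on the order of the moment where one is specified. For $u$ in the simplex, put $S_j=\sum_ku_k^j$.

### B.1 Expansion of $f$

Central limit estimates and Bessel integrals for Mahler measures of linear forms appear in [15, 16]. We need a version with random moduli that is uniform over the simplex.

**Lemma 2.** *For all $n$ and all $u$ in the simplex, $|f(u)-\frac\kappa2S_2|\le KS_3$.*

*Proof.* Let $J_0$ be the Bessel function of order zero. The Mellin transform $\int_0^\infty t^{\sigma-1}J_0(2\sqrt t)\,dt=\Gamma(\sigma)/\Gamma(1-\sigma)$, as $\sigma\downarrow0$, and Frullani's integral give

$$\gamma+\log s=\int_0^\infty\big(e^{-t}-J_0(2\sqrt{ts})\big)\frac{dt}t\qquad(s>0).$$

The integral of the absolute value is at most $K+|\log s|$. We may therefore substitute $s=|\zeta|^2$, where $\zeta=\sum_k\sqrt{u_kM_k}\,e^{i\theta_k}$, and take expectations.

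The quantity $\mathbb EJ_0(2\sqrt t\,|\zeta|)$ is the characteristic function of the rotation-invariant variable $\zeta$ at radius $2\sqrt t$. It factors over the independent summands. Thus

$$f(u)=\int_0^\infty\Big(e^{-t}-\prod_k\varphi(tu_k)\Big)\frac{dt}t,\qquad\varphi(t)=\mathbb EJ_0(2\sqrt{tM}).\tag{s.1}$$

By (3), $\mathbb EM=1$, $\mathbb EM^2=2(1-\kappa)$ and $\mathbb EM^3<\infty$. Hence $\varphi(t)=1-t+\frac{1-\kappa}2t^2+O(t^3)$. The bounded function $d(t)=\varphi(t)-e^{-t}$ therefore satisfies, for all $t\ge0$,

$$|d(t)|\le Kt^2,\qquad\big|d(t)+\tfrac\kappa2t^2e^{-t}\big|\le Kt^3 .$$

Also $|\varphi(t)|<1$ for $t>0$. Moreover, $|\varphi(t)|\le Kt^{-1/4}$, because $|J_0(s)|\le s^{-1/2}$ and $\mathbb EM^{-1/4}<\infty$. These facts and the expansion at zero give a $\beta>0$ such that $|\varphi(t)|$ and $e^{-t}$ are both at most $(1+\beta t)^{-1/4}$ for all $t\ge0$.

Suppose that $\max_ku_k\le1/100$. By concavity, $\log(1+\beta tu_k)\ge100u_k\log(1+\beta t/100)$. Take any product of factors $\varphi(tu_k)$ or $e^{-tu_k}$, one for each index, with at most two indices omitted. Its modulus is then at most $H(t)=(1+\beta t/100)^{-24}$. Telescoping twice gives

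$$\prod_k\varphi(tu_k)-e^{-t}=\sum_kd(tu_k)e^{-t(1-u_k)}+\sum_{j<k}d(tu_j)\,d(tu_k)\,\Pi_{jk},$$

where each $\Pi_{jk}$ is such a product. The right side equals

$$-\tfrac\kappa2t^2e^{-t}S_2+O\big((t^3S_3+t^4S_2^2)H(t)\big).$$

By the Cauchy–Schwarz inequality, $S_2^2\le S_3$. Substitution in (s.1) proves the claim in this case.

If $\max_ku_k>1/100$, then $|f(u)|\le\log100$ by (4), and $S_3>10^{-6}$. The claim follows by enlarging $K$. ∎

### B.2 Moments of $F$

From here to the end of Section B, $u$ is uniform on the simplex and $F=nf(u)$. We write $u=h/(n\bar h)$, where $\bar h$ is the mean of the $h_k$. Recall that $u$ and $\bar h$ are independent.

**Lemma 3.** *As $n\to\infty$, $\sqrt n(F-\kappa)$ converges in distribution to $\mathcal N(0,\kappa^2)$. Each of its moments is bounded in $n$.*

*Proof.* Lemma 2 gives $F-\kappa=\frac\kappa2(nS_2-2)+O(nS_3)$. We have

$$\bar h^2(nS_2-2)=\frac1n\sum_k(h_k^2-4h_k+2)-2(\bar h-1)^2,\qquad\bar h^3\,nS_3=\frac1{n^2}\sum_kh_k^3 .$$

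The variable $h^2-4h+2$ has mean $0$ and variance $4$. The central limit theorem gives the limit.

Let $j\ge2$. By the Marcinkiewicz–Zygmund and Minkowski inequalities, the two right sides have $L^j$ norms $O(n^{-1/2})$ and $O(n^{-1})$. The same bounds hold for $nS_2-2$ and $nS_3$, because $\bar h$ is independent of $u$ and $\mathbb E\bar h^i\ge1$ for $i\ge1$. ∎

### B.3 Exponential moments of $F$

**Lemma 4.** *There is $\eta>0$ such that $\mathbb Ee^{tF}\le K$ for all $n$ and all $t\in[-1-2\eta,2\eta]$.*

*Proof.* By convexity in $t$, it suffices to treat the two endpoints. Since $F$ is bounded for each $n$, we may assume that $n$ is large.

**Positive exponent.** Lemma 2 gives $F\le KnS_2$. The event $\{\bar h\ge1/2\}$ is independent of $u$ and has probability at least $1/2$. On this event, $nu_k^2\le\min(2h_k,4h_k^2/n)$. Using $e^s\le1+se^s$, we obtain

$$\mathbb Ee^{nS_2/4}\le2\big(\mathbb Ee^{\min(h/2,\,h^2/n)}\big)^n\le2\big(1+n^{-1}\mathbb E\,h^2e^{h/2}\big)^n\le2e^{16}.$$

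This proves the bound at $t=2\eta$ for all small $\eta$.

**Negative exponent.** By Lemma 2, we can fix an integer $N\ge2$ such that $f(u)\ge0$ whenever $\max_ku_k\le1/N$. The contribution of this event is at most $1$. By homogeneity,

$$f(v)\ge\log\sum_kv_k\qquad\text{whenever }\max_kv_k\le\tfrac1N\sum_kv_k .\tag{s.2}$$

Now suppose that $\max_ku_k>1/N$ and $n>N+1$. The continuous function $\tau\mapsto\sum_k\min(u_k,\tau)/\tau$ equals $n$ for small $\tau$, and is less than $N$ at $\tau=\max_ku_k$. Choose $\tau<\max_ku_k$ at which it equals $N$. Monotonicity of $f$ and (s.2), applied to $v_k=\min(u_k,\tau)$, give $f(u)\ge\log(N\tau)$.

Let $\rho$ be the sum of the $n-N$ smallest coordinates of $u$. At most $N$ coordinates reach $\tau$, so these $n-N$ coordinates are not truncated. The largest coordinate contributes a further $\tau$. Thus $N\tau\ge\rho+\tau$, which means $N\tau\ge\rho/\nu$ with $\nu=1-1/N$.

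Together with (4), this gives $e^{-f(u)}\le\min(N,\nu/\rho)$. Therefore

$$e^{-(1+2\eta)F}\le N^{2\eta n+N+1}(\nu/\rho)^{n-N-1}.$$

The sum of any fixed $n-N$ coordinates has the $\mathrm{Beta}(n-N,N)$ law. Its moment of order $-(n-N-1)$ is $\binom{n-1}N$. Summing over the $\binom nN$ sets of coordinates gives $\mathbb E\rho^{-(n-N-1)}\le n^{2N}$.

The contribution of this event is thus at most $Kn^{2N}(N^{2\eta}\nu)^n$. It is bounded once $\eta$ is so small that $N^{2\eta}\nu<1$. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 3

The quantities depend only on $n$ and $r$ because the density ratio is a function of the uniform vector $u$.

Put $G=F-\mathbb E_pF$ and $\Lambda(t)=\log\mathbb E_pe^{tG}$. By Lemma 3, $\mathbb E_pF\to\kappa$, and $\sqrt n\,G$ converges to $\mathcal N(0,\kappa^2)$ together with all absolute moments.

For $t\in[-1-\eta,\eta]$, Taylor's formula gives

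$$\big|e^{tG}-1-tG-\tfrac12t^2G^2\big|\le K|G|^3(1+e^{tG}).$$

By Hölder's inequality and Lemmas 3 and 4, the right side has expectation $O(n^{-3/2})$. Hence

$$\Lambda(t)=\frac{t^2\kappa^2}{2n}+o(1/n).\tag{s.3}$$

By (5), $C=\mathbb E_pF-\Lambda(-1)\to\kappa$, and

$$D_{KL}(p\|\tilde p)=\mathbb E_p(F-C)=\Lambda(-1)\sim\frac{\kappa^2}{2n}.$$

Finally, $\tilde p/p=e^{-G-\Lambda(-1)}$. The same Taylor estimate gives $\mathbb E_p|\tilde p/p-1+G|=O(1/n)$. Thus

$$d_{TV}(p,\tilde p)=\tfrac12\mathbb E_p|G|+O(1/n)\sim\frac\kappa{\sqrt{2\pi n}} .\qquad∎$$

### C.2 Proof of Theorem 4

We use the Donsker–Varadhan inequality

$$\mathbb E_{\mathcal Q}X\le D_{KL}(\mathcal Q\|\mathcal P)+\log\mathbb E_{\mathcal P}e^X,$$

valid for $X$ bounded below. Throughout, $u$ is computed with the parameters $a(c)$, so it is uniform under $\mathcal P$.

**Part (a).** We have $d\tilde{\mathcal P}/d\mathcal P=e^{C-F}$, and $F$ is bounded. The two misfits are therefore finite or infinite together. When they are finite, $\tilde\Delta-\Delta=\mathbb E_{\mathcal Q}(F-C)$.

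Apply the inequality to $\mathcal P$ with $X=\eta(F-C)$, and to $\tilde{\mathcal P}$ with $X=-\eta(F-C)$. This gives

$$\eta(\tilde\Delta-\Delta)\le\Delta+\log\mathbb E_pe^{\eta(F-C)},\qquad\eta(\Delta-\tilde\Delta)\le\tilde\Delta+\log\mathbb E_pe^{-(1+\eta)(F-C)}.$$

Since $\log\mathbb E_pe^{t(F-C)}=\Lambda(t)+t\Lambda(-1)$, both logarithms are $O(1/n)$ by (s.3). This proves (a).

**Part (b).** Let $r>1$, and define

$$T(v)=n\log\Big(\frac1n\sum_kv_k\Big)-\sum_k\log v_k\ge0 .$$

This function is invariant under scaling. Hence $\mathbb E_{q_\alpha}T(u)=\mathbb ET(wh^r)$. As a function of $\log w$, this expectation is convex, symmetric and invariant under common shifts. It is therefore smallest at $w=(1,\dots,1)$.

Convexity of $s\mapsto s^r$ gives $T(h^r)\ge rT(h)$. It follows that $\mathbb E_{\mathcal Q}T(u)\ge r\mu$, where

$$\mu=\mathbb ET(h)=n\Big(\sum_{k=1}^{n-1}\frac1k-\log n\Big)\ge n(1-\log2)\ge0.3\,n .$$

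For uniform $u$ and $t<1$, the Dirichlet integral gives

$$\mathbb Ee^{tT(u)}=\frac{n^{-tn}\,\Gamma(n)\,\Gamma(1-t)^n}{\Gamma(n(1-t))}.$$

On $[0,1/2]$, the second derivative of its logarithm is at most $n\psi'(1/2)\le5n$. Thus $\log\mathbb Ee^{tT(u)}\le t\mu+\frac52nt^2$ there. The Donsker–Varadhan inequality with $X=tT(u)$ now gives

$$\Delta\ge n\big(0.3(r-1)t-2.5\,t^2\big).$$

The coefficient of $n$ is positive for a small $t>0$ that depends only on $r$. This proves (b).

**Part (c).** If $r\le1$, the hypothesis says that $\tilde\Delta\le\tilde\Delta^\circ$. Apply the second inequality of (a) to the first pair, and the first inequality to the second pair.

If $r>1$, the gap (2) lies in $[0,nb]$, so $\Delta\le\Delta^\circ+nb$. Part (b) gives $n\le K\Delta^\circ$. In both cases the claim follows after enlarging $K$. ∎
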